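# Counting the Sequential Feasible Solutions of the Airplane Refueling Problem: the Worst Tie-free Case and the Random Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The airplane refueling problem asks for the dropout order of $n$ airplanes that lets the last one fly farthest. Exact methods keep only the orders that pass a pairwise test: the sequential feasible solutions of Cui and Li, or the potential schedules of Li, Hu, Luo and Cui. We ask how many orders pass.

Over tie-free instances, which are almost all instances, the maximum number of sequential feasible solutions is exactly the Catalan number $\frac1{n+1}\binom{2n}{n}$. Confining the single flight distances to a fixed interval lowers this maximum by at most a constant factor. The bound $2^{n-2}$ and the inflection point claimed by Cui and Li therefore both fail. For potential schedules, the tie-free maximum lies between $2.867^n$ and $3^n$ for large $n$.

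Random fleets behave differently. Suppose all data are independent, the single flight distances are uniform on an interval, and the consumption rates follow a nonconstant distribution on a compact positive interval. Then both numbers are $e^{\Theta(\sqrt n)}$ with high probability. Finally, counting sequential feasible solutions is #P-complete, and bounding their number from above within a factor $2^{n/5}$ is NP-hard.

## 1 Introduction

The Airplane Refueling Problem (ARP) goes back to a puzzle of Gamow and Stern [1] and was posed in general form by Woeginger [2]. Airplane $A_i$ holds $v_i$ units of fuel and burns $c_i$ units per kilometer. The $n$ airplanes take off together, may transfer fuel in flight, and drop out one at a time. We seek the dropout order that maximizes the distance flown by the last airplane.

Gamzu and Segev [3] gave a polynomial-time approximation scheme. Lomachenko and Enikeev [4] proved that a greedy rule achieves half of the optimum, and Harks [5] recently proved that ARP is NP-complete. Exact methods rely on the pairwise precedence rule of Vásquez [6]. Li et al. [7] called the orders obeying this rule *potential schedules*. They solved ARP in time $O(n^2(\log n+P))$, where $P$ is the number of potential schedules, and studied $P$ experimentally.

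Cui and Li [8] introduced the closely related *sequential feasible solutions*, and proposed a sequential search algorithm (SSA) intended to list them all. They made three claims about the number $Q$ of these solutions:

- $Q\le 2^{n-2}$ in the worst case.
- If the single flight distances $v_i/c_i$ lie in a fixed interval $[L,S]$, then $Q$ grows polynomially beyond an "inflection point".
- $Q$ can be forecast in polynomial time.

The result of Harks makes a polynomial-time algorithm for ARP unlikely, but it does not say how large $Q$ or $P$ is.

In this paper we determine the worst case of $Q$ over tie-free instances exactly, and we confine that of $P$ to a narrow range of exponential rates. We also determine the order of $\log Q$ and $\log P$ for random fleets with uniform single flight distances and bounded, nonconstant rates. As far as we know, none of these quantities was known.

Our starting point is the splitting of a schedule at one airplane. It is due to Li et al. [7] and resembles Lawler's decomposition for total tardiness [9].

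## 2 Preliminary

We write $i$ for $A_i$. We call $c_i>0$ its *rate* and the single flight distance $r_i=v_i/c_i>0$ its *range*. For a set $X$ of airplanes, $c(X)$ is its total rate.

An *order* lists the airplanes from the last to drop out to the first. This is the convention of [7] and the reverse of that of [8]. The *load* $T_i$ is the total rate of the airplanes preceding $i$. The distance flown is $\sum_i v_i/(T_i+c_i)$.

The *relative distance factor* of $i$ at load $t\ge0$ is
$$\varphi_i(t)=\frac{r_i}{t+c_i}.$$
We say that $i$ *beats* $j$ at $t$ if $\varphi_i(t)>\varphi_j(t)$. Direct calculation gives
$$\frac{\varphi_b(t)}{\varphi_a(t)}=\frac{\varphi_b(s)}{\varphi_a(s)}\left(1+\frac{(t-s)(c_b-c_a)}{(t+c_b)(s+c_a)}\right).\tag{1}$$
Thus $\varphi_b/\varphi_a$ is nondecreasing when $c_a\le c_b$.

**Definition 1.** An order is a **sequential feasible solution** [8] if, whenever $i$ precedes $j$, we have $\varphi_i(t)\ge\varphi_j(t)$ for at least one $t\in\{T_i,T_j\}$. It is a **potential schedule** [7] if the same holds with $t\in\{T_i,T_j-c_i\}$. We denote the numbers of these orders by $Q$ and $P$.

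By monotonicity, every potential schedule is a sequential feasible solution. Every optimal order is a potential schedule [6, 7]. So is the *greedy order*, which always appends a remaining airplane with the largest factor at the current load. Hence $1\le P\le Q$.

Some assumption on ties is necessary, since $n$ identical airplanes give $P=Q=n!$.

**Definition 2.** An instance is **tie-free** if $\varphi_i(c(X))\ne\varphi_j(c(X))$ for all $i\ne j$ and all sets $X$ of airplanes.

A tie is an equation $(r_i-r_j)c(X)+r_ic_j-r_jc_i=0$. For fixed rates it is a nontrivial linear equation in the ranges. For fixed ranges it is a nontrivial linear equation in the rates: if $r_i\ge r_j$, the coefficient of $c_j$ is positive. So almost all instances are tie-free, in either sense.

Following [8], an instance is a **complete reverse order sequence** if $r_1<\dots<r_n$ and $r_1/c_1>\dots>r_n/c_n$.

## 3 Overall strategy

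Cui and Li raised two challenges for SSA. One is whether the growth of $Q$ slows down as the fleet gets large. The other is whether $Q$ can be predicted before the search starts.

Section 4 answers the first challenge in the worst case. The airplane of smallest rate can cut the fleet in at most $n$ ways. This gives the Catalan recurrence as an upper bound, and one instance realizes all the cuts at once. The analysis of small fleets in [8] counts one solution for $n=2$, as the stronger rule of [7] would. We therefore treat potential schedules too, and find that $2^{n-2}$ also fails for them.

Section 5 answers it for random fleets. The Catalan bound controls the first $\sqrt n$ positions, and a volume computation controls the rest. For the matching lower bound we find $\Omega(\sqrt n)$ blocks of the greedy order that can be rearranged independently.

Section 6 answers the second challenge by a reduction from Subset Sum. Section 7 gives examples, one of which accounts for the slow growth observed in [8].

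## 4 Sequential feasible solutions and the exact upper bound

### 4.1 Structure of sequential feasible solutions

In this section airplanes are numbered by nondecreasing rate. A *subproblem* $(J,t_0)$ consists of a set $J$ of airplanes and the total rate $t_0$ of some airplanes outside $J$. Definition 1 applies to orders of $J$, with all loads increased by $t_0$.

**Lemma 1.** *Consider an order of a subproblem of a tie-free instance.*

1. *It is a sequential feasible solution if and only if, for all $a<b$, airplane $b$ precedes $a$ exactly when $b$ beats $a$ at $T_a$.*
2. *It is a potential schedule if and only if the same holds with $T_a$ replaced by $T_a-c_b$ whenever $b$ precedes $a$.*

*Proof.* Recall that $\varphi_b/\varphi_a$ is nondecreasing. If $a$ precedes $b$, the condition of Definition 1 holds exactly when it holds at the smaller of the two loads. That load is $T_a$ for both notions. If $b$ precedes $a$, the condition holds exactly when it holds at the larger load, which is $T_a$ or $T_a-c_b$ respectively. ∎

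**Lemma 2.** *Let $(J,t_0)$ be a subproblem of a tie-free instance, and let $a=\min J$. Consider the sets that occur as the set of predecessors of $a$.*

1. *In sequential feasible solutions, these sets are nested. In particular, at most one set of each size occurs.*
2. *In potential schedules, moreover, no two consecutive sizes occur.*

*Proof.* Let $B(s)$ be the set of airplanes of $J$ that beat $a$ at $s$. It grows with $s$. By Lemma 1 the set of predecessors of $a$ is $B(T_a)$, which proves part 1.

Suppose that $B$ and $B\cup\{b\}$, with $b\notin B$, both occur in potential schedules. By Lemma 1, the first schedule requires $a$ to beat $b$ at $t_0+c(B)$. The second requires $b$ to beat $a$ at that same load, a contradiction. ∎

### 4.2 Complexity analysis of the worst case

Let $\mathrm{Cat}_n=\frac1{n+1}\binom{2n}n\le4^n$. An order is *312-avoiding* if no airplanes $a<b<d$ appear in the relative order $d,a,b$. There are $\mathrm{Cat}_h$ such orders of $h$ airplanes [10, §2.2.1].

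**Lemma 3.** *Let $(\{1,\dots,h\},t_0)$ be a subproblem of a tie-free instance. Suppose that for all $a<b\le h$,*
$$a\text{ beats }b\text{ at }t_0+\sum_{j<b}c_j,\qquad b\text{ beats }a\text{ at }t_0+c_b.\tag{2}$$
*Then its sequential feasible solutions are exactly the 312-avoiding orders.*

*Proof.* If some $d\ge b$ precedes $a$, then $T_a\ge t_0+c_b$. Otherwise $T_a\le t_0+\sum_{j<b}c_j$. So $b$ beats $a$ at $T_a$ exactly when some $d\ge b$ precedes $a$. The condition of Lemma 1 therefore fails for $(a,b)$ exactly when some $d>b$ precedes $a$ and $b$ follows $a$. ∎

**Theorem 1.** *The maximum of $Q$ over tie-free instances with $n$ airplanes is $\mathrm{Cat}_n$. It is attained by the complete reverse order sequence $c_j=3^{j^2}$, $r_j=3^j$.*

*Proof.* We prove the upper bound for all subproblems, by induction on $n=|J|$. In a sequential feasible solution, the parts before and after $\min J$ are sequential feasible solutions of their own subproblems. By Lemma 2, the size $k$ of the first part determines both subproblems. So there are at most
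$$\sum_{k=0}^{n-1}\mathrm{Cat}_k\,\mathrm{Cat}_{n-1-k}=\mathrm{Cat}_n$$
solutions.

In the stated instance, $r_j$ increases and $r_j/c_j=3^{j-j^2}$ decreases. Let $a<b$. For $t\le\sum_{j<b}c_j$ we have $t+c_a<3c_{b-1}$, so
$$\frac{t+c_b}{t+c_a}>3^{2b-2}\ge\frac{r_b}{r_a},$$
and $a$ beats $b$. For $t\ge c_b$ we have $(t+c_b)/(t+c_a)<2<r_b/r_a$, and $b$ beats $a$. Every sum $c(X)$ falls into one of these two cases. The instance is therefore tie-free, and Lemma 3 applies with $t_0=0$. ∎

The ranges in this instance are unbounded. The next theorem shows that bounding them gains only a constant factor. As in [5], auxiliary airplanes supply an initial load.

**Theorem 2.** *Let $0<L<S$, and let $k$ be a positive integer with $S/L>1+1/k$. For every $n>k$ there is a tie-free complete reverse order sequence with $r_1=L$, $r_n=S$ and*
$$Q\ge \mathrm{Cat}_{n-k}\ge4^{-k}\,\mathrm{Cat}_n.$$
*In particular, no interval $[L,S]$ with $L<S$ has an inflection point beyond which $Q$ is polynomially bounded.*

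*Proof.* Put $h=n-k$ and $\rho_j=1+\varepsilon4^{j-h}$, where $0<\varepsilon<1$. Take $h$ *light* airplanes with
$$c_j=\frac{\rho_j^2-1}2,\qquad r_j=\frac{L\rho_j}{\rho_1}\qquad(1\le j\le h).$$
Their ranges increase and the ratios $r_j/c_j$ decrease. For $a<b$, the factors $\varphi_a$ and $\varphi_b$ cross at $t=1+(\rho_a\rho_b-1)/2$. Since $c_j\le4^{j-b}c_b$ for $j<b$,
$$\sum_{j<b}c_j<\frac{c_b}3<\frac{\rho_b-1}2<\frac{\rho_a\rho_b-1}2<c_b.$$
So (2) holds with $t_0=1$.

Add $k$ *heavy* airplanes of rate $1/k$ and range $S$. Choose $\varepsilon$ so small that $r_h(1+1/k)<S$ and $r_h/c_h>kS$. Then every heavy airplane beats every light one at load $1$, and hence at all larger loads.

We now make three small perturbations. First, make the heavy rates strictly increasing. Second, by a much smaller change, make the heavy ranges strictly increasing with $r_n=S$. This gives a complete reverse order sequence. Third, perturb all rates to remove the ties. The strict inequalities above persist, with $1$ replaced by the total heavy rate.

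Place the heavy airplanes first, in their own greedy order, and follow them by any 312-avoiding order of the light ones. By Lemma 3 and the preceding paragraphs, every pair satisfies Definition 1. The second inequality of the theorem follows from $\mathrm{Cat}_{j+1}\le4\,\mathrm{Cat}_j$. ∎

### 4.3 The worst case for potential schedules

The Motzkin numbers are defined by $M_0=M_1=1$ and
$$M_j=M_{j-1}+\sum_{i=0}^{j-2}M_iM_{j-2-i}\qquad(j\ge2).\tag{3}$$
They are nondecreasing and satisfy $M_j\le3^j$. For $j\ge2$, the sum in (3) is at least $M_{j-2}+\sum_{i=0}^{j-3}M_iM_{j-3-i}=M_{j-1}$. Hence $M_j\ge2M_{j-1}$ for $j\ge2$.

**Theorem 3.** *Let $P_n^*$ be the maximum of $P$ over tie-free instances with $n\ge1$ airplanes. Then $P_n^*\le M_{n-1}<3^n$, and $P_n^*=M_{n-1}$ for $n\le5$. In particular $P_5^*=9>2^{5-2}$. For all large $n$, some tie-free complete reverse order sequence has $P\ge2.867^n$.*

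*Proof. Upper bound.* We again use induction over subproblems. Put $g_0=1$ and $g_j=M_{j-1}$ for $j\ge1$. Give each $k\in\{0,\dots,n-1\}$ the weight $w_k=g_kg_{n-1-k}$. By Lemma 2, it suffices to show that a set with no two consecutive elements has weight at most $M_{n-1}$. For $n\le4$ the weight vectors are $(1)$, $(1,1)$, $(1,1,1)$ and $(2,1,1,2)$, and the claim is clear.

Let $n\ge5$. By (3) the total weight is $M_{n-1}+M_{n-2}$, so we must show that the omitted indices weigh at least $M_{n-2}$. This is immediate if $0$ or $n-1$ is omitted. Otherwise both $1$ and $n-2$ are omitted.

For $1\le k\le n-3$ put $d_k=M_{k-1}M_{n-3-k}$. These numbers sum to $M_{n-2}-M_{n-3}$. Charge $d_1$ to the index $1$ and $d_{n-3}$ to the index $n-2$. Charge every other $d_k$ to an omitted member of $\{k,k+1\}$.

- The indices $1$ and $n-2$ each weigh $M_{n-3}$ and each receive $M_{n-4}\le M_{n-3}/2$.
- Any other index $k$ has $w_k=M_{k-1}M_{n-2-k}\ge\max\{d_{k-1},d_k\}$. If it is charged twice, then $3\le k\le n-4$, and each charge is at most $w_k/2$.

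So the omitted weight is at least $M_{n-3}+\sum_kd_k=M_{n-2}$.

*Lower bound.* At each *level* $j=1,2,\dots$ take two *twins*, with rate and range
$$(10^{j^2},\ 3\cdot10^j)\qquad\text{and}\qquad(2\cdot10^{j^2},\ 5\cdot10^j).$$
Use the first $h$ levels if $n=2h$. If $n=2h+1$, use $h+1$ levels and delete the first airplane. This is a complete reverse order sequence.

Let $a<b$, with $b$ at level $j$. We claim that $a$ beats $b$ at every load up to the total rate of the levels below $j$, and that $b$ beats $a$ at every load $t\ge10^{j^2}$. That total rate is less than $4\cdot10^{(j-1)^2}$. The factors of twins cross at $10^{j^2}/2$, so the claim holds for twins. If $a$ has a lower level, then $6\le r_b/r_a\le10^j/6$. The ratio $(t+c_b)/(t+c_a)$ exceeds $10^{2j-1}/6$ in the first case and is less than $3$ in the second. This proves the claim, and shows that the instance is tie-free.

By Lemma 1, an order is a potential schedule exactly when the following holds for all $a<b$: airplane $b$ precedes $a$ if and only if some *other* airplane of level at least that of $b$ precedes $a$. Equivalently, for each $a$, the set of larger airplanes preceding $a$ is either empty or consists of all larger airplanes up to some level higher than that of $a$.

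Let $e_h$ count the orders with this property for $h$ full levels. Let $o_h$ count them for $h$ full levels together with one airplane of a lower level. Splitting at the smallest airplane gives $e_0=1$ and
$$o_h=\sum_{k=0}^he_ke_{h-k},\qquad e_{h+1}=o_h+\sum_{k=1}^ho_ke_{h-k}.\tag{4}$$
For $n=1,\dots,5$ the counts are $1,1,2,4,9$, which meet the upper bound.

By (4), the series $E=\sum e_hx^h$ satisfies $E=1+x(E^3+E^2-E)$. So $U=E-1$ satisfies $U=x\Phi(U)$, where $\Phi(u)=1+4u+4u^2+u^3$. For such an equation, with $\Phi$ a polynomial of degree at least two with all coefficients positive, $e_h^{1/h}$ tends to $\min_{u>0}\Phi(u)/u$ [11, Theorem VI.6]. Since $u^2\ge0.9u-0.2025$, this minimum is at least
$$3.7975+2\sqrt{4.9}>8.224>2.867^2.$$
Together with $o_h\ge e_h$, this completes the proof. ∎

## 5 A random fleet has $e^{\Theta(\sqrt n)}$ sequential feasible solutions

Fix $0<L<S$ and $R\ge1$, and put $w=S-L$ and $K=SR^2$. Throughout this section the ranges are independent and uniform on $[L,S]$, and the rates lie in $[1,R]$. Scaling all rates by a common factor, with the ranges fixed, changes neither $P$ nor $Q$, so the lower endpoint $1$ is only a normalization. The instance is almost surely tie-free.

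**Theorem 4.** *Let the rates be any fixed numbers in $[1,R]$, let $n\ge3$, and put $m=\lceil\sqrt n\,\rceil$. Then*
$$\mathbb E\,Q\le(8e^2)^m\exp\!\Big(\Big(R+\frac{3K}w\Big)\frac nm\Big)=e^{O(\sqrt n)}.$$

*Proof.* For an order, let $r_{(k)}$, $c_{(k)}$ and $T_{(k)}\ge k-1$ be the range, rate and load at position $k$. Define
$$y_k=S-r_{(k)},\qquad z_k=r_{(k)}\frac{T_{(k)}+1}{T_{(k)}+c_{(k)}}.$$

*Two necessary conditions.* Suppose the order is a sequential feasible solution. For $k<l$, Definition 1 gives some $t\ge k-1$ with
$$r_{(k)}\ge r_{(l)}\frac{t+1}{t+R}\ge r_{(l)}\Big(1-\frac Rk\Big).$$
Hence
$$y_k\le y_l+K/k.\tag{5}$$
For $t\ge k-1$, the derivative of every function $(t+1)\varphi_j(t)$ lies in $[0,SR/k^2]$. Also $T_{(k+1)}-T_{(k)}\le R$. Definition 1, applied to positions $k$ and $k+1$, therefore gives
$$z_{k+1}\le z_k+K/k^2.\tag{6}$$

For $k>m$ put
$$u_k=S-z_k+\frac{2K}m-\frac K{k-1}.$$
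Since $0\le r_{(k)}-z_k\le K/m$, we have $y_k+K/m\le u_k\le\Lambda$, where $\Lambda=w+3K/m$. Thus (6) and (5) imply, respectively,
$$0<u_{m+1}\le\dots\le u_n\le\Lambda,\tag{7}$$
$$y_k\le\frac mk\,u_{m+1}\qquad(1\le k\le m).\tag{8}$$

*Fixing the tail.* A *tail* is an ordered list of airplanes for positions $m+1,\dots,n$. There are $n!/m!$ tails. Fix one, and call the set of the other $m$ airplanes the *head*. The loads in the tail do not depend on the order of the head. So $u_{m+1},\dots,u_n$ are independent of each other and of the ranges in the head, and each has density at most $(1+R/m)/w$.

Condition on the tail's ranges, with $u_{m+1}=u>0$, and put $f(y)=\min\{1,u^2/y^2\}$. If some order of the head satisfies (8), then
$$\prod_{j\in\text{head}}f(S-r_j)\ge\prod_{k=1}^m\Big(\frac km\Big)^2\ge e^{-2m}.$$
The factors on the left are independent, and each has mean at most $w^{-1}\int_0^\infty f=2u/w$. By Markov's inequality, such an order exists with probability at most $(2e^2u/w)^m$.

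The integral of $u_{m+1}^m$ over the region (7) is $m!\,\Lambda^n/n!$. Hence the tail extends to a sequential feasible solution with probability at most
$$(2e^2)^m\Big(1+\frac Rm\Big)^n\Big(\frac\Lambda w\Big)^n\frac{m!}{n!}.$$
In any such extension, the head is a sequential feasible solution of its own instance. By Theorem 1 there are at most $4^m$ extensions. Summing over the $n!/m!$ tails proves the theorem. ∎

If all rates are equal, then $Q=1$ almost surely. For independent, identically distributed rates, this is the only case in which Theorem 4 is not of the right order.

**Theorem 5.** *Let the rates be independent of each other and of the ranges, with a common distribution $\mu$ on $[1,R]$ that is not a point mass. There is a constant $\beta=\beta(L,S,R,\mu)>0$ such that, for all large $n$,*
$$\Pr\big[P\ge e^{\beta\sqrt n}\big]\ge1-e^{-\beta\sqrt n}.$$

*Proof.* All constants below depend only on $L,S,R,\mu$, and $n$ is large.

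Choose $1\le\gamma\le\gamma_1<\gamma_2\le R$ and $p>0$ so that each of $[1,\gamma]$, $[\gamma,\gamma_1]$ and $[\gamma_2,R]$ has $\mu$-measure at least $p$. If the support has two points, let $\gamma=\gamma_1$ be the smaller and $\gamma_2$ the larger. Otherwise take support points $s_1<s_2<s_3$ and choose $s_1<\gamma<s_2<\gamma_1<\gamma_2<s_3$.

For $x=(c,r)\in[1,R]\times[L,S]$ put
$$\psi_x(t)=r\,\frac{t+\gamma}{t+c}.$$
At a given load, $\psi$ ranks airplanes exactly as $\varphi$ does. We use two elementary facts.

- **(F1)** If $c\ge\gamma$, then $\psi_x$ is nondecreasing and at most $r$. If $c\le\gamma$, then $\psi_x\ge r$.
- **(F2)** For $t\ge\sqrt n$ we have $|\psi_x(t)-r|\le SR/\sqrt n$, and $\psi_x$ varies by at most $3K/n$ on $[t,t+3R]$.

*Step 1: rounds.* Put $H=\max\{2w/p,\,SR\}$ and $\ell=\lfloor\sqrt n\rfloor$, and define thresholds
$$\lambda_q=S-\frac H{\sqrt n}-\frac{8Kq}n\qquad(0\le q\le\ell+1).$$
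Build the greedy order. Stop at the first moment when every remaining airplane has $\psi\le\lambda_q$ at the current load. Let $\tau_q$ be the number of airplanes placed by then, and $t_q$ their total rate. Let $\mathcal F_q$ record these airplanes, their order and their data. The $\mathcal F_q$ form a filtration. *Round $q$*, for $0\le q<\ell$, consists of positions $\tau_q+1,\dots,\tau_{q+1}$.

There is a constant $D$ such that, with probability $1-e^{-\Omega(\sqrt n)}$, every $q<\ell$ satisfies
$$\sqrt n\le\tau_q\le D\sqrt n.\tag{9}$$
For the lower bound, by (F1) every airplane with $c\le\gamma$ and $r>\lambda_0$ is among the first $\tau_0$. The number of these airplanes is binomial with mean at least $2\sqrt n$. For the upper bound, at most $\sqrt n+1$ airplanes are placed at loads below $\sqrt n$. By (F2), every other airplane among the first $\tau_q$ has $r>\lambda_\ell-SR/\sqrt n$. The number of airplanes with such a range is binomial with mean $\Theta(\sqrt n)$. Chernoff bounds now give (9).

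Call round $q$ *regular* if (9) holds for $q$. This is determined by $\mathcal F_q$.

*Step 2: the remaining airplanes.* Given $\mathcal F_q$, we know just two things about each remaining airplane $x$. It lost every earlier greedy comparison, and $\psi_x(t_q)\le\lambda_q$. So the remaining airplanes are independent, and each has the original distribution conditioned on the set $\Omega_q$ defined by these conditions.

Every earlier winner had $\psi>\lambda_q$ when it was chosen. By (F1), therefore,
$$\{x:c\ge\gamma,\ \psi_x(t_q)\le\lambda_q\}\subseteq\Omega_q\subseteq\{x:\psi_x(t_q)\le\lambda_q\}.\tag{10}$$
In particular $\Omega_q$ contains $\{c\ge\gamma,\ r\le\lambda_q\}$, and so has probability at least $p/2$.

*Step 3: successful rounds.* Put $\kappa=(\gamma_2-\gamma_1)/(4D^2R^2)$ and $\varepsilon=\min\{K,L\kappa/4\}$. For a regular round define
$$\begin{aligned}
U&=\{x:\gamma\le c\le\gamma_1,\ \lambda_q-\varepsilon/n<\psi_x(t_q)\le\lambda_q\},\\
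V&=\{x:c\ge\gamma_2,\ \lambda_q-2\varepsilon/n<\psi_x(t_q)\le\lambda_q-\varepsilon/n\},\\
W&=\{x:\lambda_{q+2}<\psi_x(t_q)\le\lambda_q\}.
\end{aligned}$$
Call the round *successful* if it consists of exactly three airplanes, one in $U$ and two in $V$. This is determined by $\mathcal F_{q+1}$.

For each permitted rate, the ranges allowed in $U$ or in $V$ form an interval of length at least $\varepsilon/n$. This interval lies in $[L,S]$, because $H\ge SR$. The corresponding intervals for $W$ have length at most $32K/n$. By (10), $U$ and $V$ lie in $\Omega_q$. Conditioned on $\Omega_q$, they therefore have probability at least a constant times $1/n$, while $W$ has probability $O(1/n)$.

Between $n/2$ and $n$ airplanes remain. So, with conditional probability at least a constant $p_0>0$, exactly three of them lie in $W$, one in $U$ and two in $V$.

Suppose this happens. By (F2), throughout $[t_q,t_q+3R]$ these three airplanes satisfy
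$$\psi>\lambda_q-\frac{2\varepsilon+3K}n\ge\lambda_{q+1}+\frac{3K}n.\tag{11}$$
All other remaining airplanes have $\psi\le\lambda_{q+2}+3K/n\le\lambda_{q+1}$ on this interval. The round is therefore successful.

Thus, given $\mathcal F_q$, round $q$ is successful or irregular with probability at least $p_0$. The number of such rounds stochastically dominates a binomial variable with parameters $\ell$ and $p_0$. Together with (9), this gives at least $p_0\ell/2$ successful rounds with probability $1-e^{-\Omega(\sqrt n)}$.

*Step 4: rearranging a successful round.* Let $a\in U$ and $b,b'\in V$ be its airplanes, named so that $b$ beats $b'$ at $t_q$. The greedy order puts $a$ first. We show that the block may be replaced by $b,b',a$.

For $t_q+1\le t\le t_q+R$, identity (1) and the bound $t_q\le DR\sqrt n$ give
$$\frac{\varphi_b(t)}{\varphi_a(t)}\ge\Big(1-\frac{2\varepsilon}{Ln}\Big)\Big(1+\frac\kappa n\Big)>1.$$
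The same holds for $b'$. So $b$ beats $a$ at $t_q+c_{b'}$, and $b'$ beats $a$ at $t_q+c_b$. These are the conditions for the pairs $(b,a)$ and $(b',a)$ in a potential schedule. The pair $(b,b')$ satisfies its condition at $t_q$.

Every later airplane has $\psi\le\lambda_{q+1}$ at $t_{q+1}$, and hence $\psi\le\lambda_{q+1}+3K/n$ throughout $[t_q,t_q+3R]$. Since (11) holds for $a,b,b'$, each of them still beats all later airplanes outside the block at its own new load.

Now rearrange any collection of successful rounds. An airplane outside these blocks keeps its load and its set of successors, so it still beats all its successors at that load. The result is a potential schedule. Hence $P\ge2^{p_0\ell/2}$ with probability $1-e^{-\Omega(\sqrt n)}$. ∎

**Corollary 1.** *Under the assumptions of Theorem 5, both $\log P$ and $\log Q$ are $\Theta(\sqrt n)$ with probability $1-e^{-\Omega(\sqrt n)}$. Under the assumptions of Theorem 4, the algorithm of [7] solves ARP in expected time $e^{O(\sqrt n)}$.*

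*Proof.* Use $P\le Q$, Theorem 5, and Markov's inequality with Theorem 4 applied conditionally on the rates. The running time follows from the bound $O(n^2(\log n+P))$ of [7, Theorem 3]. ∎

Our lower bounds apply to any method that lists the surviving orders. They are not lower bounds on the running time of the algorithm of [7], which optimizes the two sides of each split separately.

## 6 Limits of an efficient computability scheme for ARP

By Theorem 1, $\mathrm{Cat}_n$ bounds $Q$ from above within a factor $4^n$ on every tie-free instance. We show that, unless P = NP, a polynomial-time forecast can improve only the base of this exponential error.

**Theorem 6.** *For tie-free instances with rational data in binary, computing $Q$ is #P-complete. It is NP-hard to compute a number $\widetilde Q$ with $Q\le\widetilde Q\le2^{n/5}Q$.*

*Proof.* Membership in #P is clear. Let $a_1,\dots,a_N$ be distinct positive integers with sum $\alpha$, and let $1\le B\le\alpha$ be an integer. Let $Z$ be the number of subsets with sum $B$. Deciding whether $Z>0$ is NP-complete, and computing $Z$ is #P-complete [12, 13]. Distinctness is no restriction, since the standard reduction from exact cover maps distinct sets to distinct integers.

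As in [5], a subset will be encoded by the small airplanes that precede the large ones. Fix $h\ge1$, and put $H=9\alpha+2h$ and $G=3H$. The instance has $n=N+4h$ airplanes.

- *Item* $i$ has rate $a_i$ and range $a_i+\alpha+\frac12$.
- For $1\le q\le2h$, *pair* $q$ consists of two large airplanes. The first has rate $G$ and range $\rho_q=H+1-q$. The second has rate $G+1$ and range $\rho_q\big(1+\frac1{\theta_q+G}\big)$, where
$$\theta_q=(q-1)(2G+1)+B+\tfrac12+\begin{cases}0,&q\le h,\\ G,&q>h.\end{cases}$$

Every sum $c(X)$ is an integer that is at most $\alpha$ or at least $G$. The comparisons are as follows.

1. The factors of any two items cross at $\alpha+\frac12$.
2. For $t\le\alpha$, items have $\varphi>1$ and large airplanes have $\varphi<1$. For $t\ge G$, items have $\varphi<3\alpha/t$ and large airplanes have $\varphi>3\alpha/t$.
3. In pair $q$, the second factor divided by the first is $\big(1+\frac1{\theta_q+G}\big)/\big(1+\frac1{t+G}\big)$. So they cross at $\theta_q$ and are always within a factor $1+1/G$ of each other.
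4. We have $\rho_q/\rho_{q+1}>1+1/H>(1+1/G)^2$. So both members of pair $q$ beat both members of every later pair at all loads.

In particular the instance is tie-free.

We apply Lemma 1. By comparisons 1 and 2, an item with load at most $\alpha$ precedes all airplanes of greater rate, and any other item follows them all. By comparison 4, the pairs appear in their natural order. A sequential feasible solution therefore consists of a set $X$ of items in increasing rate, then the pairs, then the other items in decreasing rate. Conversely, every $X$ gives such an arrangement, and only the conditions inside the pairs remain to be checked.

Pair $q$ starts at load $s=c(X)+(q-1)(2G+1)$. Its first member may lead exactly when $s<\theta_q$, and its second member may lead exactly when $s+G+1>\theta_q$. So every pair has at least one admissible order. For $q\le h$ it has two exactly when $c(X)\le B$, and for $q>h$ it has two exactly when $c(X)\ge B$. Summing over $X$ gives
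$$Q=2^h(2^N-Z)+4^hZ.$$
With $h=1$, the value of $Q$ determines $Z$. With $h=10N$ we have $n=41N$. Then $Z=0$ gives $\widetilde Q\le2^{8.2N}\cdot2^{11N}<2^{20N}$, whereas $Z>0$ gives $\widetilde Q\ge2^{20N}$. ∎

## 7 Numerical illustration

### 7.1 Example 1

Take $c=(1,4,40)$ and $v=(1,8,160)$. This is a tie-free complete reverse order sequence. The factors of the pairs $(1,2)$, $(1,3)$ and $(2,3)$ cross at loads $2$, $12$ and $32$, so (2) holds. Every order except $3,1,2$ is a sequential feasible solution, and $Q=5$. Table 1 lists the worst-case values for other small fleets.

**Table 1.** Worst-case counts for tie-free instances.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| Bound $2^{n-2}$ claimed in [8] | 1 | 2 | 4 | 8 | 16 | 32 | 64 |
| Lower bound on $P_n^*$, from (4) | 1 | 2 | 4 | 9 | 20 | 48 | 113 |
| Upper bound $M_{n-1}$ on $P_n^*$ | 1 | 2 | 4 | 9 | 21 | 51 | 127 |
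| Maximum of $Q$ | 2 | 5 | 14 | 42 | 132 | 429 | 1430 |

### 7.2 Example 2

The first example of [8] reports the counts $2323$, $4374$, $6355$ and $8406$ for $n=24,36,48,60$. This is linear growth of about $169$ per airplane. Up to rounding, the displayed data are $c_i=i+1$ and $r_i=(c_i+20)/11$, so all the factors cross at the single load $20$.

To avoid ties, replace $20$ by some $\theta\in(19,20)$. By Lemma 1, a sequential feasible solution then lists a set $X$ in increasing rate and the other airplanes in decreasing rate. Here $X$ is any set with $c(X)>\theta$ whose total falls below $\theta$ when its largest member is removed.

Each further airplane of rate above $\theta$ therefore adds one solution for every subset of $\{2,3,\dots,19\}$ with sum at most $19$. There are $168$ such subsets. The close agreement suggests that the slow growth reported in [8] comes from the common crossing point of those data.

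## 8 Conclusion

A tie-free fleet has at most $\mathrm{Cat}_n$ sequential feasible solutions, and this bound is attained. Restricting the ranges to a fixed interval changes the maximum by at most a constant factor. For independent uniform ranges and independent, bounded, nonconstant rates, the numbers of sequential feasible solutions and of potential schedules are both $e^{\Theta(\sqrt n)}$ with high probability. This is far below the worst case, but it is not polynomial. Unless P = NP, no polynomial-time scheme bounds $Q$ from above within a factor $2^{n/5}$ on all tie-free instances.

We have not determined the exact worst-case growth rate for potential schedules, which lies between $2.867$ and $3$. We also leave open whether $(\log Q)/\sqrt n$ converges in the random model, and how $Q$ grows for the log-normal ranges used in the experiments of [7].
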